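\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\tilde}{\widetilde}
\newcommand{\CONGEST}{\mathsf{CONGEST}}
\newcommand{\apx}{\mathsf{Apx}\text{-}\mathsf{Girth}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\polylog}{\operatorname{polylog}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\title{Distributed Girth Approximation Just Below Integer Ratios:\\ Matching Bounds under the Girth Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
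\maketitle

\begin{abstract}
We study girth approximation for undirected unweighted graphs in the $\CONGEST$ model. For every fixed integer $f\ge2$ and every $0<\epsilon\le1$, we prove that a randomized $(f-\epsilon)$-approximation needs $\Omega((\epsilon n)^{1/f}/\log n)$ rounds on $n$-node graphs of diameter $O(1/\epsilon)$. The bound is unconditional for $f\in\{2,3,4,6\}$ and assumes the Erd\H{o}s girth conjecture for the other values of $f$.

We also show that this exponent is optimal as $\epsilon\to0$. For every \emph{real} $\rho\ge2$, we give a deterministic $\rho$-approximation in $\tilde O(n^{1/\rho}+D)$ rounds, where $D$ is the diameter. This round complexity was known for integer ratios. Hence, under the same assumption, $(f-\epsilon)$-approximation has round complexity $\tilde\Theta(n^{1/f}+D)$ whenever $1/\polylog n\le\epsilon\le O(\log\log n/\log n)$. This gives the matching lower bound asked for by Chang et al.\ (2026) at ratios just below the integers, which is also where their bounds for weighted graphs match.

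A gap remains at fixed ratios, including the integers themselves. We show that on graphs with $n^{1+o(1)}$ edges, two-party simulation across a cut cannot give a larger exponent than ours.
\end{abstract}

\section{Introduction}

We consider the problem of finding a short cycle in the $\CONGEST$ model~\cite{Pel00}. A connected graph $G=(V,E)$ is both the input and the communication network, and in each synchronous round an $O(\log n)$-bit message may cross each edge in each direction. Unless we say otherwise, $G$ is simple, undirected and unweighted, and contains a cycle. It has $n$ nodes, $m$ edges, diameter $D$ and girth $g$. Logarithms are binary, and $\tilde O$, $\tilde\Omega$ and $\tilde\Theta$ hide $\polylog n$ factors.

\begin{definition}[$\apx$]
For a real number $\rho\ge1$, the $\rho$-$\apx$ problem asks for a cycle of length at most $\rho g$. Every node must learn the length of this cycle and which of its own edges lie on it.
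\end{definition}

Since every node must learn the length, $\Omega(D)$ rounds are needed at any ratio. The interesting part of the round complexity is its dependence on $n$.

\subsection{Prior Work}

\paragraph{Weighted graphs.}
Chang, Chen, Dey, Jiang, Mishra, Nguyen and Yang~\cite{CCD26} approximate the minimum weight cycle within a factor $k+1$ in $\tilde O(n^{(k+1)/(2k+1)}+D)$ rounds, for every real $k\ge(1+\sqrt5)/2$. Under the Erd\H{o}s girth conjecture, they prove a lower bound with the same exponent for ratio $k+1-\epsilon$ and integer $k$. Chechik, Lifshitz and Mukhtar~\cite{CLM26} obtained this lower bound independently. Because the upper bound is continuous in $k$, the two bounds meet when the ratio is within $O(\log\log n/\log n)$ below an integer.

\paragraph{Unweighted graphs.}
Those hard instances contain long paths of negligible weight, and the problem is much easier without weights. The exact girth can be computed in $O(n)$ rounds~\cite{HW12}. Improving on~\cite{PRT12}, Manoharan and Ramachandran~\cite{MR24} achieve ratio $2-1/g$ in $\tilde O(\sqrt n+D)$ rounds. For every constant integer $f>2$, Chechik, Lifshitz and Mukhtar~\cite{CLM26} achieve ratio $f$ in $\tilde O(n^{1/f}+D)$ rounds.

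Frischknecht, Holzer and Wattenhofer~\cite{FHW12} proved that ratio $2-\epsilon$ needs $\tilde\Omega(\sqrt n)$ rounds, and lower bounds for larger ratios appear in~\cite{MR24}. Chang et al.\ note that no known lower bound matches the $n^{1/f}$ tradeoff, and they list this gap as the first of their open problems. We address two questions.
\begin{description}
\item[(Q1)] How far can the bounds of~\cite{CCD26} be improved on unweighted graphs? Is the exponent $1/f$ the limit?
\item[(Q2)] Is there a continuous tradeoff between the integer ratios, so that upper and lower bounds can be compared at the same ratio?
\end{description}

\subsection{Our Contributions}

\paragraph{Lower bound.}
We use the same conjecture as~\cite{CCD26,CLM26}, indexed by the approximation ratio.

\begin{conjecture}[Erd\H{o}s girth conjecture~\cite{Erd64}]\label{conj}
For every fixed integer $f\ge2$ and all large $\gamma$, there is a $\gamma$-node graph with girth at least $2f$ and $\Omega(\gamma^{f/(f-1)})$ edges.
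\end{conjecture}

The conjecture is a theorem for $f\in\{2,3,4,6\}$; see~\cite{Ben66,Wen91}.

\begin{theorem}[Lower bound]\label{thm:lb}
Fix an integer $f\ge2$ for which Conjecture~\ref{conj} holds, and let $0<\epsilon\le1$. Any algorithm that solves $(f-\epsilon)$-$\apx$ with probability at least $2/3$ needs
\[
\Omega\left(\frac{(\epsilon n)^{1/f}}{\log n}\right)
\]
rounds, even on graphs of diameter $O(1/\epsilon)$. On graphs of maximum degree $3$ and diameter $O(\epsilon^{-1}\log n)$, it needs $\tilde\Omega((\epsilon n)^{1/f})$ rounds. Without the conjecture, both statements hold for every $f\ge3$ with exponent $2/(3f-3)$ in place of $1/f$.
\end{theorem}

The case $f=2$ recovers the bound of~\cite{FHW12}.

\paragraph{Upper bound.}
Theorem~\ref{thm:lb} concerns ratios below $f$, where the results of~\cite{MR24,CLM26} give only the exponent $1/(f-1)$. To show that the lower bound is optimal, we need a new algorithm.

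\begin{theorem}[Upper bound]\label{thm:ub}
For every real number $\rho\ge1$, a deterministic $\CONGEST$ algorithm finds a cycle of length at most
\[
\max\left\{\frac{5g}{4},\ 2\left\lceil\rho\left\lfloor\frac{g-1}{2}\right\rfloor\right\rceil\right\}
\]
in $\tilde O(n^{1/\rho}+D)$ rounds. The hidden factors do not depend on $\rho$. For $\rho\ge2$, the algorithm solves $\rho$-$\apx$.
\end{theorem}

Together, the two theorems give the unweighted counterpart of the characterization in~\cite{CCD26}.

\begin{corollary}[Matching bounds]\label{cor}
Fix an integer $f\ge2$ for which Conjecture~\ref{conj} holds, and let $1/\polylog n\le\epsilon\le O(\log\log n/\log n)$. The worst-case round complexity of $(f-\epsilon)$-$\apx$ is
\[
\tilde\Theta\left(n^{1/f}+D\right)
\]
for both deterministic and randomized algorithms.
\end{corollary}

Table~\ref{tab} compares the exponents for constant $\epsilon$.

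\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c}
Ratio & Upper bound of~\cite{MR24,CLM26} & Theorem~\ref{thm:ub} & Theorem~\ref{thm:lb}\\ \hline
$3-\epsilon$ & $1/2$ & $1/(3-\epsilon)$ & $1/3$\\
$4-\epsilon$ & $1/3$ & $1/(4-\epsilon)$ & $1/4$\\
$6-\epsilon$ & $1/5$ & $1/(6-\epsilon)$ & $1/6$\\
$f-\epsilon$, $f\ge3$ & $1/(f-1)$ & $1/(f-\epsilon)$ & $1/f$, under Conjecture~\ref{conj}
\end{tabular}
\caption{Exponent of $n$ in the round complexity, for constant $0<\epsilon\le1$.}\label{tab}
\end{table}

\paragraph{What remains open.}
For a fixed ratio $\rho\ge2$, our results place the exponent between $1/(\lfloor\rho\rfloor+1)$ and $1/\rho$, assuming Conjecture~\ref{conj}. In particular, we do not prove that $n^{1/f}$ rounds are needed at ratio exactly $f$. Proposition~\ref{prop:cut} shows that two-party simulation across a cut cannot raise the lower end of this range on graphs with $n^{1+o(1)}$ edges. These include all graphs of superconstant girth.

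\paragraph{Technical contribution.}
The hard instances combine two known ideas. Two copies of a high-girth graph joined by a matching are used in~\cite{DKO14} and, for approximation, in~\cite{CCD26}. Edges are stretched into paths in~\cite{FHW12,KR17}. Most of our work goes into showing that this simple combination is optimal.

That argument has to use the absence of weights. With constant weights, ratio $3-\epsilon$ already needs $\tilde\Omega(\sqrt n)$ rounds (Observation~\ref{obs:weights}). So no algorithm whose analysis tolerates such weights, including the decomposition-based algorithm of~\cite{CCD26}, can give Theorem~\ref{thm:ub}. We instead count non-backtracking walks and use the counts to divide the bandwidth of each edge among the edges that feed into it.

\subsection{Additional Related Work}

Counting non-backtracking walks underlies the Moore bound for irregular graphs of Alon, Hoory and Linial~\cite{AHL02}. Our turn costs come from a discounted form of the maximum-entropy Markov chain~\cite{Par64}. The relation~\eqref{eq:psi} between arc and node quantities is familiar from the Ihara--Bass formula~\cite{Bas92}. Starting from an extremal node of the cycle is a standard device; Dahlgaard, Knudsen and St\"ockel~\cite{DKS17} use the node of largest degree.

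In the sequential setting, Kadria et al.~\cite{KRS22} find a cycle of length at most $2f\lceil g/2\rceil$ in $\tilde O(n^{1+1/f})$ time for integer $f$. See~\cite{KRV26} for later developments and~\cite{Yab26} for a tradeoff with a real parameter. Limits of nearest-source methods for exact girth in $\CONGEST$ are studied in~\cite{CMM26}.

\section{Technical Overview}

\subsection{The Guiding Tradeoff}

Suppose that the number of non-backtracking walks grows by a factor $\lambda$ per step. If $\lambda^{\rho g/2}>n$, then two walks of length $\rho g/2$ have the same ends, and they reveal a cycle of length at most $\rho g$. Otherwise only about
\[
\lambda^{g/2}\le n^{1/\rho}
\]
walks of length $g/2$ end at any edge. We can then send a message along each of them, and two of these messages meet on a shortest cycle. Nothing here requires $\rho$ to be an integer.

\subsection{Handling Irregular Growth}

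In an irregular graph, far more than $\lambda^{g/2}$ short walks may end at one edge. We therefore assign a cost to every turn and follow only the walks of cost at most about $(\log n)/\rho$. The costs satisfy Kraft's inequality, which limits the congestion. They also telescope, so the cost of a path is $\log\lambda$ per turn plus a term that depends only on its two ends.

The key step is Lemma~\ref{lem:peak}. It implies that every cycle has a node from which this last term is at most $1$ in \emph{both} directions around the cycle. Hence both halves of a shortest cycle are followed.

When $g$ is large, sending a message from every node costs an extra factor $g$ in congestion. We remove it by letting messages name small clusters in place of nodes.

\subsection{Lower Bound}

We encode set-disjointness in two copies of a graph with girth $2f$, $\gamma$ nodes and $b\approx\gamma^{f/(f-1)}$ edges. Each edge becomes a path of length $\ell\approx f/\epsilon$, so $n\approx b/\epsilon$. A common element gives a cycle of length $2\ell+2$, and otherwise the girth is at least $2f\ell$. The copies are joined by only $\gamma$ edges, so about $b/\gamma\approx(\epsilon n)^{1/f}$ rounds are needed.

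\section{Preliminaries}

Nodes have distinct $O(\log n)$-bit identifiers. Using a BFS tree, they can learn $n$ and a number $D'\in[D,2D]$, or compute a global minimum or sum, in $O(D)$ rounds. We use the standard bound $g\le2D+1$.

\paragraph{Walks.}
An \emph{arc} is an ordered pair of adjacent nodes. A walk $(x_0,\dots,x_r)$ of length $r\ge0$ is \emph{non-backtracking} if $x_{i-1}\ne x_{i+1}$ for $0<i<r$. The triples $(x_{i-1},x_i,x_{i+1})$ are its \emph{turns}. We write $u\sim x$ when $u$ and $x$ are adjacent.

We call a number $L$ \emph{valid at} a node $z$ if some closed walk through $z$ has length at most $L$ and its edge set contains a cycle. By the next lemma, it suffices to find a node with a small valid number.

\begin{lemma}[From walks to cycles]\label{lem:valid}
\leavevmode
\begin{enumerate}
\item[(a)] If two distinct non-backtracking walks have the same first node and the same last node, then the sum of their lengths is valid at every node on either walk.
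\item[(b)] Given a node $z$, one can output in $O(D)$ rounds a cycle whose length is at most every number valid at $z$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), follow one walk and return along the other. In a forest, a non-backtracking walk is determined by its ends, so the union of the two walks contains a cycle.

For (b), build a BFS tree from $z$ and select a non-tree edge $\{a,b\}$ minimizing $\dist(z,a)+1+\dist(z,b)$. A closed walk witnessing that $L$ is valid must traverse a non-tree edge, so this minimum is at most $L$. The fundamental cycle of $\{a,b\}$ is no longer than the minimum. A tree edge lies on this cycle exactly when the subtree below it contains one of $a,b$ but not both. Thus the cycle can be marked, and its length announced, in $O(D)$ rounds.
\end{proof}

\paragraph{Clusters.}
We use the deterministic network decomposition of power graphs due to Rozho\v{n} and Ghaffari.

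\begin{proposition}[Separated decomposition~\cite{RG20}]\label{prop:rg}
There is $p=\polylog n$ such that, for every integer $\delta\ge1$, a deterministic $\CONGEST$ algorithm computes in $\tilde O(\delta)$ rounds a partition of $V$ into clusters and a coloring of the clusters with $O(\log n)$ colors, with the following properties. Two nodes of one cluster are at distance at most $p\delta$ in $G$. Distinct clusters of one color are at distance more than $\delta$. Every node learns an $O(\log n)$-bit name for its cluster.
\end{proposition}

\begin{lemma}[Short walks meet few clusters]\label{lem:clusters}
For every integer $\tau\ge1$, one can deterministically partition $V$ into clusters in $\tilde O(\tau)$ rounds so that any two nodes of a cluster are at distance at most $\tau/4$, and every walk of length at most $\tau$ meets at most $K=\polylog n$ clusters.
\end{lemma}

\begin{proof}
Apply Proposition~\ref{prop:rg} with $\delta=\lfloor\tau/(4p)\rfloor$. If $\delta=0$, use singleton clusters of one color. Since $\delta+1>\tau/(4p)$, the walk splits into $O(p)$ stretches of at most $\delta+1$ consecutive nodes. Each stretch meets at most one cluster of each color.
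\end{proof}

\section{Pricing Turns via Non-Backtracking Walks}

In this section we either find a short cycle by counting walks, or compute the costs that guide the search of Section~\ref{sec:search}. We may assume $\rho\le\log n$, since for larger $\rho$ we can run the algorithm with parameter $\log n$.

\subsection{Counting Walks}

Let $N_r(x)$ be the number of non-backtracking walks of length $r$ that end at $x$. For an arc $(x,y)$, let $N_r(x,y)$ be the number of these walks that do not arrive from $y$. Then $N_0(x)=N_0(x,y)=1$, and
\begin{equation}\label{eq:count}
N_{r+1}(x)=\sum_{u\sim x}N_r(u,x),\qquad
N_{r+1}(x,y)=\sum_{u\sim x,\ u\ne y}N_r(u,x).
\end{equation}
Put $S=\lceil\rho D'\rceil$. Let $s$ be the largest integer in $[1,S]$ such that
\[
N_r(x)\le n\qquad\text{for all $x\in V$ and all $r\le s$.}
\]
This integer exists because $N_1(x)=\deg(x)$.

\begin{lemma}[Fast growth gives a cycle]\label{lem:growth}
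All nodes can learn $s$ in $\tilde O(D)$ rounds. If $s<S$, they also learn a node at which $2(s+1)$ is valid.
\end{lemma}

\begin{proof}
Evaluate~\eqref{eq:count} for $S$ rounds, replacing every value above $n$ by $n+1$. This computes $\min\{N_r(x),n+1\}$ exactly, using $O(\log n)$-bit messages. One global minimum then gives $s$ and, if $s<S$, a node $x$ with $N_{s+1}(x)>n$. Two of the walks counted by $N_{s+1}(x)$ start at the same node, so Lemma~\ref{lem:valid}(a) applies.
\end{proof}

\subsection{Potentials}

Set $\lambda=(2n)^{1/s}>1$, and define
\[
\psi(x)=\sum_{r\ge0}\lambda^{-r}N_r(x),\qquad
h(x,y)=\sum_{r\ge0}\lambda^{-r}N_r(x,y).
\]
Cutting a walk into pieces of length at most $s$ shows that $N_r(x)\le n^{\lceil r/s\rceil}$. Hence
\begin{equation}\label{eq:tail}
\lambda^{-r}N_r(x)\le n\,2^{-r/s}.
\end{equation}
Since $1-2^{-1/s}\ge1/(2s)$, both series converge and
\[
1\le h(x,y)\le\psi(x)\le2ns.
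\]
By~\eqref{eq:count}, every arc $(x,y)$ satisfies
\begin{align}
h(x,y)&=1+\lambda^{-1}\sum_{u\sim x,\ u\ne y}h(u,x),\label{eq:h}\\
\psi(x)&=h(x,y)+\lambda^{-1}h(y,x).\label{eq:psi}
\end{align}

\begin{lemma}[Downhill arcs]\label{lem:peak}
If $x\sim y$ and $\psi(x)\ge\psi(y)$, then $h(x,y)\ge\psi(x)/2$.
\end{lemma}

\begin{proof}
Apply~\eqref{eq:psi} to $(x,y)$ and to $(y,x)$, and subtract:
\[
0\le\psi(x)-\psi(y)=(1-\lambda^{-1})\bigl(h(x,y)-h(y,x)\bigr).
\]
Thus $h(y,x)\le h(x,y)$, and~\eqref{eq:psi} gives $\psi(x)\le2h(x,y)$.
\end{proof}

\subsection{Turn Costs}

Given costs on turns, we write $\cost(P)$ for the total cost of the turns of a non-backtracking walk $P$. A single arc has cost $0$.

\begin{proposition}[Turn costs]\label{prop:cost}
In $\tilde O(D)$ rounds, every node $x$ can compute a cost $c(u,x,y)$ for each turn at $x$. The costs are positive multiples of $1/(2n)$ and have the following properties.
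\begin{description}
\item[Kraft's inequality:] For every arc $(x,y)$, we have $\sum_{u\sim x,\ u\ne y}2^{-c(u,x,y)}\le1$.
\item[Paths from a peak:] If $P=(x_0,\dots,x_j)$ is a simple path with $j\ge1$ and $\psi(x_0)\ge\psi(x_i)$ for all $i$, then
\[
\cost(P)\le\frac{j-1}{s}\log(2n)+2.
\]
\end{description}
\end{proposition}

\begin{proof}
We first consider the exact values
\[
c^*(u,x,y)=\log\frac{\lambda\,h(x,y)}{h(u,x)}.
\]
By~\eqref{eq:h},
\[
\sum_{u\sim x,\ u\ne y}2^{-c^*(u,x,y)}=\frac{h(x,y)-1}{h(x,y)}<1.
\]
In particular, every $c^*$ is positive. Along $P$ the values telescope:
\[
\sum_{i=1}^{j-1}c^*(x_{i-1},x_i,x_{i+1})
=(j-1)\log\lambda+\log\frac{h(x_{j-1},x_j)}{h(x_0,x_1)}.
\]
We have $h(x_{j-1},x_j)\le\psi(x_{j-1})\le\psi(x_0)$, and Lemma~\ref{lem:peak} gives $h(x_0,x_1)\ge\psi(x_0)/2$. So the last term is at most $1$. Since $P$ has fewer than $n$ turns, any costs with $c^*\le c\le c^*+1/n$ have both properties.

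\paragraph{Computing the costs.}
Start with value $1$ on every arc and iterate~\eqref{eq:h} for $R$ steps. After each step, $x$ sends its value for $(x,y)$ to $y$. In exact arithmetic, this yields the terms $r\le R$ of the series for $h$. By~\eqref{eq:tail}, the remaining terms sum to at most $2ns\,2^{-R/s}$.

All exact values lie in $[1,2ns]$, and the recurrence has nonnegative coefficients. Rounding with relative error $\eta$ in each step therefore changes the result by a factor between $(1-\eta)^R$ and $(1+\eta)^R$. As $s\le n^{O(1)}$, we can choose $R=O(s\log n)=\tilde O(D)$ and $\eta=n^{-O(1)}$ so that messages have $O(\log n)$ bits and $x$ knows each $c^*(u,x,y)$ within an additive $1/(4n)$. It adds $1/(4n)$ to this estimate and rounds up to a multiple of $1/(2n)$.
\end{proof}

\section{Searching Along Cheap Walks}\label{sec:search}

We now send a message along every cheap walk and look for two messages that meet. Set
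\[
B=\frac{\log n}{\rho}+3.
\]
Fix an integer scale $1\le\tau\le2D'+1$ and a partition from Lemma~\ref{lem:clusters}.

\subsection{Routes and Their Congestion}

\begin{definition}[Route]
A \emph{route} is a non-backtracking walk $(x_0,\dots,x_i)$ with $1\le i\le\tau$ and cost at most $B$, such that none of $x_1,\dots,x_{i-1}$ lies in the cluster of $x_0$. Its \emph{token} consists of the name of that cluster, the length $i$, and the cost.
\end{definition}

A token has $O(\log n)$ bits. Every prefix of a route that has at least one edge is again a route.

\begin{lemma}[Congestion]\label{lem:load}
At most $\Lambda=\lceil2^BK\rceil=\tilde O(n^{1/\rho})$ routes end with any given arc.
\end{lemma}

\begin{proof}
Fix an arc $e$. Consider all non-backtracking walks that end with $e$ and have length at most $\tau$ and cost at most $B$. They form a finite tree rooted at $e$, in which the parent of a walk is obtained by deleting its first node.

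Give a walk $P$ the mass $2^{-\cost(P)}$. The root has mass $1$. By Kraft's inequality, the children of a walk have total mass at most that of the walk. So the leaves have total mass at most $1$. Each leaf has mass at least $2^{-B}$, and hence there are at most $2^B$ leaves.

Every route ending with $e$ is a suffix of a leaf. Two routes that are distinct suffixes of one walk start in different clusters, because the first node of the shorter is an internal node of the longer. By Lemma~\ref{lem:clusters}, each leaf therefore has at most $K$ suffixes that are routes.
\end{proof}

\subsection{Scheduling}

\begin{lemma}[Delivering all tokens]\label{lem:schedule}
The token of every route can be sent across the last arc of that route in a total of $\tilde O(n^{1/\rho}+\tau)$ rounds, deterministically.
\end{lemma}

\begin{proof}
Suppose $x$ receives the token of a route from $u$. For each neighbor $y\ne u$, it can decide whether appending $y$ gives a route, and if so compute the new token. So it remains only to schedule the transmissions, one for each route.

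Call a turn \emph{major} if its cost is at least $1$, and \emph{minor} otherwise. A route has at most $B$ major turns. By Kraft's inequality, for each arc $(x,y)$ at most one turn $(u,x,y)$ is minor.

We use phases $j=0,\dots,\lfloor B\rfloor$, where phase $j$ handles the routes with exactly $j$ major turns. Consider the routes of phase $j$ that end with $(x,y)$.
\begin{itemize}
\item If the route is a single arc, or its last turn is major, then $x$ knows its token when the phase begins. These tokens are placed in a queue for $(x,y)$.
\item If its last turn is minor, then the token of its prefix arrives during the phase. All such tokens come from the same neighbor, so at most one arrives per round. Node $x$ sends the extended token in the next round.
\end{itemize}
In any round with no token of the second kind to send, $x$ sends a token from the queue.

An arc is busy in every round until its queue is empty. By Lemma~\ref{lem:load}, all queues are empty after $\Lambda$ rounds. Once a token has left a queue, it and its extensions never wait during that phase, and routes have length at most $\tau$. So $\Lambda+\tau$ rounds suffice for each of the $O(\log n)$ phases.
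\end{proof}

\subsection{Cycle Detection}

Suppose a node $z$ receives two tokens with the same cluster name from two different neighbors, and their lengths satisfy $i+i'>\tau/4$. We then say that $z$ \emph{reports} the number $i+i'+\tau/4$.

\begin{lemma}[Reports are valid]\label{lem:sound}
Every number reported by $z$ is valid at $z$.
\end{lemma}

\begin{proof}
Let the two routes start at $u$ and $u'$. They enter $z$ from different neighbors, so the first route followed by the reverse of the second is a non-backtracking $u$--$u'$ walk. Its length is $i+i'>\tau/4$. Since $u$ and $u'$ lie in one cluster, a shortest $u$--$u'$ path has length at most $\tau/4$ and is thus a different walk. Apply Lemma~\ref{lem:valid}(a).
\end{proof}

From now on, let $t=\lfloor(g-1)/2\rfloor=\lceil g/2\rceil-1$.

\begin{lemma}[Slow growth gives a report]\label{lem:complete}
If $s\ge\rho t$ and $g/2<\tau\le g$, then some node reports a number at most $5g/4$.
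\end{lemma}

\begin{proof}
Let $C$ be a shortest cycle, and let $v$ maximize $\psi$ on $C$. Split $C$ into two paths $P$ and $P'$ from $v$ to a node $z$, of lengths $\lfloor g/2\rfloor$ and $\lceil g/2\rceil$. Both have length at most $t+1\le\tau$. By Proposition~\ref{prop:cost}, both have cost at most
\[
\frac ts\log(2n)+2\le\frac{\log n+1}{\rho}+2\le B.
\]

Let $X$ be the cluster of $v$. Let $u$ be the last node of $P$ other than $z$ that lies in $X$, and define $u'$ on $P'$ in the same way. The suffixes of $P$ and $P'$ that start at $u$ and $u'$ are routes. Their tokens both name $X$, and they reach $z$ from different neighbors. Let their lengths be $i$ and $i'$.

It remains to check that $i+i'>\tau/4$. The part of $P$ from $v$ to $u$ has some length $a\le t<g/2$. Suppose $a>\tau/4$. Then this part differs from a shortest $v$--$u$ path, which has length at most $\tau/4$. The two paths together contain a cycle of length at most $a+\tau/4<g$, which is impossible. Hence $a\le\tau/4$, and the same holds on $P'$. Therefore
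\[
g\ \ge\ i+i'\ \ge\ g-\tau/2\ \ge\ \tau/2.
\]
So $z$ reports $i+i'+\tau/4\le5g/4$.
\end{proof}

We can now prove the upper bound.

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
The algorithm has three steps.
\begin{enumerate}
\item Compute $s$ and the turn costs. If $s<S$, the node found in Lemma~\ref{lem:growth} reports $2(s+1)$.
\item For every power of two $\tau\le2D'+1$, compute the clusters, deliver all tokens, and form the reports.
\item Find a node with the smallest report, and apply Lemma~\ref{lem:valid}(b) to it.
\end{enumerate}

\paragraph{Round complexity.}
Steps 1 and 3 take $\tilde O(D)$ rounds. Step 2 has $O(\log n)$ scales, and by Lemmas~\ref{lem:clusters} and~\ref{lem:schedule} each takes $\tilde O(n^{1/\rho}+D)$ rounds.

\paragraph{Approximation guarantee.}
By Lemmas~\ref{lem:growth} and~\ref{lem:sound}, all reports are valid. So the output cycle is no longer than the smallest report.

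If $s<\rho t$, then $s<S$ because $t\le D$. In this case Step 1 reports $2(s+1)\le2\lceil\rho t\rceil$. If $s\ge\rho t$, then Lemma~\ref{lem:complete} applies to the largest power of two $\tau\le g$, and Step 2 reports at most $5g/4$. This proves the length bound. Finally,
\begin{equation}\label{eq:ratio}
2\lceil\rho t\rceil<\rho(g-1)+2,
\end{equation}
and the right-hand side is at most $\rho g$ when $\rho\ge2$.
\end{proof}

\section{Lower Bounds}

In this section we prove Theorem~\ref{thm:lb} and Corollary~\ref{cor}, and then determine the limit of the proof method. Constants may depend on $f$.

In the set-disjointness problem, Alice and Bob hold subsets $X$ and $Y$ of a $b$-element universe and must decide whether $X\cap Y=\emptyset$. Any public-coin protocol with error at most $1/3$ uses $\Omega(b)$ bits~\cite{KS92,Raz92}.

\subsection{A Subdivided Two-Copy Construction}

Let $H$ be a graph with $\gamma$ nodes, $b\ge\gamma$ edges and girth at least $2f$. Let $\ell\ge2$ be an integer. For $X,Y\subseteq E(H)$, the graph $G_\ell(X,Y)$ has the following parts.
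\begin{description}
\item[Terminals.] For every $u\in V(H)$ there are nodes $u_A$ and $u_B$, joined by a \emph{matching edge}.
\item[Input paths.] For every edge $\{u,v\}$ of $H$, there is a path of length $\ell$ from $u_A$ to $v_A$ and another from $u_B$ to $v_B$. The last edge of the first path is deleted if $\{u,v\}\notin X$. The last edge of the second is deleted if $\{u,v\}\notin Y$.
\item[Hub.] A node $o$ is joined to every $u_A$ by a path of length $f\ell$. One further cycle of length $2f\ell$ passes through $o$.
\end{description}
All these paths, and the last cycle, have their own internal nodes. The node set does not depend on $X$ and $Y$, and it has size $O(\ell b)$. Every node is within distance $(f+1)\ell$ of $o$, so the graph is connected and has diameter $O(\ell)$.

\begin{lemma}[Approximation gap]\label{lem:gap}
If $X\cap Y\ne\emptyset$, then $G_\ell(X,Y)$ has girth at most $2\ell+2$. Otherwise its girth is at least $2f\ell$.
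\end{lemma}

\begin{proof}
For an edge in $X\cap Y$, its two input paths and the matching edges at their ends form a cycle of length $2\ell+2$.

Now let $X\cap Y=\emptyset$, and let $C$ be a cycle. If $C$ passes through $o$, then it is the added cycle or it contains two hub paths. In both cases its length is at least $2f\ell$.

Otherwise $C$ consists of matching edges and complete input paths, and it has at least one input path. Since $X$ and $Y$ are disjoint, these input paths correspond to distinct edges of $H$. Contracting the matching edges shows that those edges form a closed trail in $H$. A nonempty closed trail contains a cycle, so there are at least $2f$ of them. Hence $C$ has length at least $2f\ell$.
\end{proof}

\subsection{From Set-Disjointness to Girth Approximation}

\begin{proposition}[Lower bound from a high-girth graph]\label{prop:lb}
There is a constant $\kappa=\kappa(f)$ such that the following holds for every graph $H$ as above and every $0<\epsilon\le1$. Solving $(f-\epsilon)$-$\apx$ with probability at least $2/3$ takes $\Omega(b/(\gamma\log n))$ rounds
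\begin{enumerate}
\item[(a)] on $n$-node graphs of diameter $O(1/\epsilon)$, if $n\ge\kappa b/\epsilon$;
\item[(b)] on $n$-node graphs of maximum degree $3$ and diameter $O(\epsilon^{-1}\log n)$, if $n\ge\kappa b\,\epsilon^{-1}\log n$.
\end{enumerate}
\end{proposition}

\begin{proof}
For (a), take $\ell=\lceil f/\epsilon\rceil$, and attach leaves to $o$ until there are exactly $n$ nodes. Since $\epsilon(\ell+1)>f$, we have
\[
(f-\epsilon)(2\ell+2)<2f\ell.
\]
By Lemma~\ref{lem:gap}, a correct output has length less than $2f\ell$ exactly when $X\cap Y\ne\emptyset$.

Bob simulates the nodes $u_B$ and the input paths between them, and Alice simulates all other nodes. Each party knows the edges incident to its own nodes. Only the $\gamma$ matching edges join the two sides, so $T$ rounds can be simulated with $O(T\gamma\log n)$ bits. Thus $T\gamma\log n=\Omega(b)$.

\paragraph{Reducing the degree.}
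For (b), replace the hub and every terminal by a balanced binary tree. The tree has one leaf for each edge incident to the original node when $X=Y=E(H)$, and that edge, if present, is attached to this leaf. This adds $O(b)$ nodes. Pad to $n$ nodes with another balanced binary tree, whose root is joined to the root of the hub's tree. The maximum degree is now $3$, and the diameter is $O(\ell+\log n)$.

Contracting the trees turns any cycle into a nonempty closed trail of $G_\ell(X,Y)$ that is no longer than the cycle. So the girth does not decrease. The cycle given by a common element passes through four terminals, so its length becomes at most $2\ell+O(\log n)$. For a suitable $\ell=\Theta(\epsilon^{-1}\log n)$, multiplying this by $f-\epsilon$ still gives less than $2f\ell$. The cut still has $\gamma$ edges, and the same simulation applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
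Let $0<\theta<1$. Suppose that for all large $\gamma$ there is a $\gamma$-node graph with girth at least $2f$ and $\Omega(\gamma^{1/(1-\theta)})$ edges. By deleting edges, we obtain for every large $b$ such a graph with exactly $b$ edges and $\gamma=O(b^{1-\theta})$ nodes. Then $b/\gamma=\Omega(b^\theta)$.

Apply Proposition~\ref{prop:lb}(a) with $b=\lfloor\epsilon n/\kappa\rfloor$, and part (b) with $b=\lfloor\epsilon n/(\kappa\log n)\rfloor$. This gives both bounds with exponent $\theta$. If $b$ is bounded by a constant, the claimed bound is trivial.

Conjecture~\ref{conj} allows $\theta=1/f$. Unconditionally, for every $k\ge2$, Lazebnik, Ustimenko and Woldar~\cite{LUW95} give graphs with girth at least $2k+2$ and $\Omega(\gamma^{1+2/(3k-2)})$ edges. Taking $k=f-1$ allows $\theta=2/(3f-3)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Since $\epsilon\ge1/\polylog n$, the lower bound follows from Theorem~\ref{thm:lb} and the $\Omega(D)$ bound.

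For the upper bound, apply Theorem~\ref{thm:ub} with $\rho=f-2\epsilon$. We may assume $\epsilon\le1/2$, so $\rho\ge1$ and $5g/4\le(f-\epsilon)g$. By~\eqref{eq:ratio} and $g\ge3$,
\[
2\lceil\rho t\rceil<(f-2\epsilon)g+(2-f)+2\epsilon\le(f-\epsilon)g.
\]
Finally, $n^{1/\rho}=n^{1/f+O(\epsilon)}=\tilde O(n^{1/f})$.
\end{proof}

Without the subdivision, the construction is essentially the two-copy graph of~\cite{CCD26}. It shows that Theorem~\ref{thm:ub} does not extend even to constant weights.

\begin{observation}[Constant weights are harder]\label{obs:weights}
Fix $f\ge3$ for which Conjecture~\ref{conj} holds and a constant $0<\epsilon<1$. Approximating the minimum weight cycle within a factor $f-\epsilon$ takes $\Omega(n^{1/(f-1)}/\log n)$ rounds on graphs with hop diameter at most $4$ and positive integer weights bounded by a constant.
\end{observation}

\begin{proof}
Let $\ell=\lceil f/\epsilon\rceil$. Replace each complete input path by an edge of weight $\ell$, and remove the incomplete ones. Replace each hub path by an edge of weight $f\ell$, and the added cycle by a triangle of such edges. Matching edges have weight $1$. The proof of Lemma~\ref{lem:gap} and the simulation are unchanged, but now $n=2\gamma+3$. So $b/\gamma=\Omega(n^{1/(f-1)})$.
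\end{proof}

\subsection{The Limit of Cut Arguments}

Suppose the nodes of $G$ are divided between Alice and Bob, with $q\ge1$ edges between the two sides. Each party knows the edges incident to its own nodes. A cut argument bounds the number of rounds from below by the communication complexity of the problem divided by $\Theta(q\log n)$.

\begin{proposition}[Two-party upper bound]\label{prop:cut}
For every fixed integer $f\ge1$, Alice and Bob can deterministically compute a number in $[g,fg]$ using
\[
O\bigl(\min\{m,q^{1+1/f}\}\log n\bigr)\le O\bigl(m^{1/(f+1)}\,q\log n\bigr)
\]
bits.
\end{proposition}

\begin{proof}
Exchanging the whole graph costs $O(m\log n)$ bits. For the other bound, call an endpoint of a cut edge a \emph{boundary node}. Alice considers the distances between her boundary nodes within her own side. She computes a $(2f-1)$-spanner of these distances with $O(q^{1+1/f})$ weighted edges~\cite{ADD93} and sends it to Bob. He adds the cut edges and his own side, and finds the least weight of a cycle that contains a cut edge. They then do the same with their roles exchanged. The output is the minimum of these two values and the girths of the two sides.

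A closed walk that uses some edge exactly once contains a cycle through that edge. Expanding the spanner edges of a cycle found above gives a closed walk in $G$ that uses a cut edge exactly once. So the output is at least $g$.

Conversely, let $C$ be a shortest cycle. If it lies within one side, the output is $g$. Otherwise one side, say Alice's, contains at most $g/2$ of its edges. Replace each maximal subpath of $C$ on her side by a shortest path in her spanner. The resulting closed walk uses a cut edge exactly once and has weight at most $g+(2f-2)g/2=fg$. So Bob finds a value at most $fg$.

The last inequality in the statement holds because $\min\{m/q,q^{1/f}\}\le m^{1/(f+1)}$.
\end{proof}

Thus, for a fixed ratio $\rho$ and graphs with $n^{1+o(1)}$ edges, a cut argument cannot show that estimating the girth needs more than $n^{1/(\lfloor\rho\rfloor+1)+o(1)}$ rounds. Under Conjecture~\ref{conj}, Theorem~\ref{thm:lb} with $f=\lfloor\rho\rfloor+1$ attains this exponent.

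\section{Conclusions and Open Problems}

For integer $f\ge3$ and ratios just below $f$, removing the weights lowers the exponent of the round complexity from $f/(2f-1)$, as determined in~\cite{CCD26}, to exactly $1/f$. This holds unconditionally for $f\in\{3,4,6\}$ and under the girth conjecture in general. Two questions remain.

\paragraph{The other ratios.}
Does the exponent follow the curve $1/\rho$, the staircase $1/(\lfloor\rho\rfloor+1)$, or neither? At ratio exactly $2$, it lies between $1/3$ and $1/2$. By Proposition~\ref{prop:cut}, a better lower bound on sparse graphs needs more than a cut argument.

\paragraph{The role of the conjecture.}
The first case that depends on an open instance of the girth conjecture is $f=5$. Can an $\tilde\Omega(n^{1/5})$ lower bound for $(5-\epsilon)$-$\apx$ be proved without it?

\end{document}
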